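# Energy Sufficiency for Kinematic Unicycles: A Clearance Threshold Above Which Corners Need No Reserve

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot on a long mission must hold back enough energy to reach its charger, and what it holds back is lost to the mission. For unicycle robots, the energy sufficiency theorem of Fouad, Varadharajan and Beltrame (2023) adds a turning allowance for every waypoint of the return path. We show that cutting corners can pay for the turns. Consider a kinematic unicycle that can reverse and spin in place, spends $a$ per metre driven and $b$ per radian spun, and may deviate by $d$ from the planned path. If $d\ge \pi b/(2\sqrt2\,a)$, the single integrator reserve plus $\pi b/2$ suffices on every polygonal path. For smaller $d$ we bound the reserve independently of the number of waypoints. A switching barrier filter maintains these guarantees under input bounds and arbitrary replanning. When the power at speeds $(v,\omega)$ is at least $a|v|+b|\omega|$, no controller can improve the threshold or the constant $\pi b/2$. For convex symmetric power models and input sets, we also find the exact worst-case energy per metre of tracking a path without preview.

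## 1 Introduction

Robots that explore mines, caves or buildings often need more than one battery charge to finish their work. They must be able to reach a charging station at all times, although the map is still being built. This property is called energy sufficiency. It is usually enforced by a *reserve*: an amount of energy, depending on the way home, that the mission may not use. A smaller valid reserve leaves more energy for the mission.

Fouad et al. (2023) gave a control barrier function (CBF) framework that works on top of any path planner. For a single integrator, its reserve is essentially $a(L-\delta)$, where $L$ is the path length, $\delta$ the radius of the charging region and $a$ the energy per metre. For a unicycle, its main theorem (Theorem 4 there) adds an allowance at each waypoint. That reserve is unbounded over paths of a given length, which matters for the jagged output of grid and sampling planners. The theorem also assumes a quadratic power model whose most economical speed is admissible.

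In this work we use the tracking tolerance $d$ to shorten the path, and spend the saving on turning. We keep the kinematic models and static environment of Fouad et al. (2023). Let $b$ be the energy per radian of spinning, let $\kappa=\pi/(2\sqrt2)$, and let $K=\sum_i 2\sin(\psi_i/2)$, where the $\psi_i$ are the turning angles of the path. Our main result, Theorem 3, guarantees energy sufficiency for a unicycle with the reserve

$$
\bar R=a(L-\delta)+\frac{\pi b}{2}+(\kappa b-ad)_+\min\Big\{K,\frac Ld\Big\},\tag{1}
$$

where $(\cdot)_+$ is the positive part. The last term vanishes when

$$
d\ \ge\ d^*:=\frac{\kappa b}{a}.
$$

The guarantee allows arbitrarily low speed limits, and needs only a positive, continuous, even upper bound on the power.

We complement this with three lower bounds.

1. If the power is at least $a|v|+b|\omega|$, then the threshold $d^*$, the coefficient $(\kappa b-ad)_+$ of $K$ and the constant $\pi b/2$ are optimal among all controllers.
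2. If $a$ and $b$ are the least possible costs per metre and per radian, the worst-case reserve per metre in (1) is within a factor 16 of optimal for every $d$.
3. For convex symmetric power models and input sets, we determine the optimal worst-case cost per metre of controllers that cannot see the path ahead. For the quadratic model with positive coefficients, it exceeds the least straight-line cost for every $d$.

Section 2 discusses earlier work and Section 3 states the problem. Sections 4 and 5 treat static and changing paths, and Section 6 proves the main theorem for unicycles. Section 7 contains the lower bounds and Section 8 concludes.

## 2 Related work

Notomista et al. (2018) and Fouad and Beltrame (2022) used CBFs to keep robots charged. Fouad et al. (2023), the closest work to ours, extended this approach to planner paths by having the robot track a reference point that slides along the path. Niu et al. (2026) treat robot teams with single integrator mean dynamics, using an energy barrier based on the length of a sampled path.

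Another family of methods stores a verified way to safety. It includes backup CBFs (Chen et al. 2021), gatekeeper (Agrawal et al. 2024), and the energy and budget filters of Naveed et al. (2023) and Cherenson et al. (2025). These cover more general dynamics than we do, and our switching logic is an instance of their idea. The two latter filters compute the cost of a candidate return and then accept or reject it. Cherenson et al. also obtain asymptotically optimal candidates as the number of samples grows. To our knowledge, no earlier work determines how much reserve a unicycle needs in terms of the length and clearance of an arbitrary planner path. Our lower bounds apply to these methods too whenever their returns follow such a path.

Optimal motions of differential drive robots in the unobstructed plane are known for time (Balkcom and Mason 2002) and for wheel rotation (Chitsaz et al. 2009). We use the straight runs and spins that appear in the former. Steering a point ahead of the axle, used in Section 7.3, is standard (Ögren et al. 2001).

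Pulling a path tight is also an old idea, found in elastic bands (Quinlan and Khatib 1993) and touring problems (Dror et al. 2003). Lemma 1 is a planar form of the duality between taut strings and total variation (Davies and Kovac 2001; Grasmair 2007). It is also an analogue of Steiner's formula, by which offsetting a convex curve changes its length by the offset times its total turning. Our contribution is the resulting energy guarantee and the lower bounds.

## 3 Background

### 3.1 Control barrier functions

A barrier function $h$ describes a safe set $\{h\ge0\}$. The set is kept invariant by choosing inputs with $\dot h\ge-\chi(h)$ for an extended class $\mathcal K$ function $\chi$ (Ames et al. 2019). Our barrier depends on a stored plan as well as on the robot's state, and need not be differentiable. We therefore check invariance directly along trajectories.

### 3.2 Problem definition

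The robot has position $x\in\mathbb R^2$. It is either a single integrator, $\dot x=u$, or a unicycle,

$$
\dot x=v(\cos\theta,\sin\theta),\qquad \dot\theta=\omega,\qquad u=(v,\omega).
$$

Inputs are measurable and take values in a compact set $U=-U$. The power model $\mathcal P:U\to(0,\infty)$ is continuous, with $\mathcal P(-u)=\mathcal P(u)$. The consumed energy $E$ is absolutely continuous and satisfies

$$
0<P_{\min}\le\dot E\le\mathcal P(u).\tag{2}
$$

A bounded power disturbance of any size can thus be included by adding its bound to $\mathcal P$. The *cost* of a motion is $J=\int\mathcal P(u)\,dt$.

For the single integrator, $U$ is a disc of radius $u_{\max}$ and $\mathcal P$ depends only on $\|u\|$. We fix any $v_r\in(0,u_{\max}]$ and put $a=\mathcal P(v_r)/v_r$. For the unicycle, we assume that $U$ contains $(v_r,0)$ and $(0,\omega_r)$ for some $v_r,\omega_r>0$, and put

$$
a=\frac{\mathcal P(v_r,0)}{v_r},\qquad b=\frac{\mathcal P(0,\omega_r)}{\omega_r}.
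$$

One example is the model of Fouad et al. (2023),

$$
\mathcal P(v,\omega)=m_0+m_1|v|+m_2v^2+m_1'|\omega|+m_2'\omega^2.\tag{3}
$$

The charging region is the disc $\|x-x_c\|\le\delta$, with $\delta>0$, and the robot starts outside it. Energy sufficiency means that $E\le E_{nom}$ up to the first entry into this region.

A *path* is a polygon $\mathcal W=(w_1,\dots,w_n)$ from the robot's position $w_1$ to $w_n=x_c$, with distinct consecutive vertices. Let $f_i$ be the unit vector along $w_{i+1}-w_i$, and let $\psi_i\in[0,\pi]$ be the angle between $f_{i-1}$ and $f_i$. Define

$$
L(\mathcal W)=\sum_{i=1}^{n-1}\|w_{i+1}-w_i\|,\qquad K(\mathcal W)=\sum_{i=2}^{n-1}\|f_i-f_{i-1}\|=\sum_{i=2}^{n-1}2\sin\frac{\psi_i}{2}.
$$

For a polygon with edges of length zero, $K$ is computed after deleting them. We write $p(s)$ for the arc length parametrization of $\mathcal W$, with $p(s_i)=w_i$ at the $i$th vertex.

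**Definition 1.** A *$d$-return* along $\mathcal W$ is a motion on an interval $[0,T]$, from the current state into the charging region, with the following property. There are nondecreasing Lipschitz functions $t(\rho)$ and $s(\rho)$ on $[0,1]$, with $t(0)=s(0)=0$ and $t(1)=T$, such that

$$
\|x(t(\rho))-p(s(\rho))\|\le d\quad\text{for all }\rho.
$$

We call $p(s)$ the reference point. This is the tracking requirement of Fouad et al. (2023), except that the reference point may advance while no time passes.

We fix $d>0$. The environment is static. We assume that the mission controller avoids obstacles and that all positions within $d$ of a planned path are collision free, so that $d$-returns are collision free.

## 4 Energy sufficiency over a static path

We first construct the polygon that the robot will drive, and then apply it to the single integrator.

### 4.1 Taut path construction

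A *taut path* $\mathcal Y=(y_1,\dots,y_n)$ of $\mathcal W$ is any solution of the second-order cone program

$$
\min L(\mathcal Y)\quad\text{s.t.}\quad y_1=w_1,\quad y_n=w_n,\quad \|y_i-w_i\|\le d\ \ (1<i<n).\tag{4}
$$

A solution exists by compactness. The next lemma shows that all turning left in $\mathcal Y$ comes with a proportional saving in length.

**Lemma 1.** *For a taut path $\mathcal Y$ there are vectors $\tau_1,\dots,\tau_{n-1}$ of norm at most one for which $V=\sum_{i=2}^{n-1}\|\tau_i-\tau_{i-1}\|$ has the following properties.*

*(a) If $0\le d'\le d$ and the polygon $\mathcal Z$ satisfies $z_1=w_1$, $z_n=w_n$ and $\|z_i-w_i\|\le d'$, then*

$$
L(\mathcal Z)\ \ge\ \sum_{i=1}^{n-1}\tau_i\cdot(z_{i+1}-z_i)\ \ge\ L(\mathcal Y)+(d-d')V.\tag{5}
$$

*(b) $L(\mathcal Y)+dV\le L(\mathcal W)$.*

*(c) $K(\mathcal Y)\le V\le\min\{K(\mathcal W),L(\mathcal W)/d\}$.*

**Proof.** At a minimizer of a finite convex function over a convex set, the negative of some subgradient is normal to the set. Subgradients of a sum of norms of affine maps are given by the sum and chain rules (Rockafellar 1970, Theorems 27.4, 23.8 and 23.9). Applied to (4), these facts give vectors $\tau_i$ with

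$$
\|\tau_i\|\le1,\qquad \tau_i\cdot(y_{i+1}-y_i)=\|y_{i+1}-y_i\|,\tag{6}
$$

such that $\tau_i-\tau_{i-1}$ lies in the normal cone at $y_i$ of the disc around $w_i$. The latter condition means

$$
(\tau_i-\tau_{i-1})\cdot(y_i-w_i)=d\,\|\tau_i-\tau_{i-1}\|,\qquad 1<i<n.\tag{7}
$$

The first inequality of (5) follows from $\|\tau_i\|\le1$. Since $\mathcal Y$ and $\mathcal Z$ have the same ends, (6) and summation by parts give

$$
\sum_{i=1}^{n-1}\tau_i\cdot(z_{i+1}-z_i)=L(\mathcal Y)+\sum_{i=2}^{n-1}(\tau_i-\tau_{i-1})\cdot\big((y_i-w_i)-(z_i-w_i)\big).
$$

By (7), the last sum is at least $(d-d')V$. This proves (a). Taking $\mathcal Z=\mathcal W$ and $d'=0$ proves (b), and hence $V\le L(\mathcal W)/d$.

On an edge of $\mathcal Y$ with positive length, (6) forces $\tau_i$ to be the unit direction of that edge. The triangle inequality then gives $K(\mathcal Y)\le V$. Finally,

$$
L(\mathcal Y)\ge\sum_{i=1}^{n-1} f_i\cdot(y_{i+1}-y_i)=L(\mathcal W)-\sum_{i=2}^{n-1}(f_i-f_{i-1})\cdot(y_i-w_i)\ge L(\mathcal W)-dK(\mathcal W).
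$$

Together with (b), this gives $V\le K(\mathcal W)$. ∎

### 4.2 Energy sufficiency

Call $\mathcal W$ *direct* if $\|p(s)-x_c\|>\delta+d$ for all $s\le s_{n-1}$. On a direct path the robot cannot dock before the reference point reaches the last edge. This condition is used only in optimality statements.

**Lemma 2.** *If $\mathcal W$ is direct and $0\le d'\le d$, then every $d'$-return of either robot travels a distance of at least $L(\mathcal Y)-\delta+(d-d')V$.*

**Proof.** At the end of the return, the reference point is within $\delta+d$ of $x_c$, so it has passed $w_{n-1}$. The robot has therefore visited, in order, points $z_i$ within $d'$ of $w_i$ for $1<i<n$. Extend its track to $x_c$ by a segment of length at most $\delta$. The extended track is at least as long as the polygon $\mathcal Z=(w_1,z_2,\dots,z_{n-1},w_n)$, and (5) applies. ∎

**Theorem 1.** *For a single integrator, driving along $\mathcal Y$ at speed $v_r$ until the first entry into the charging region is a $d$-return with*

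$$
J\le a(L(\mathcal Y)-\delta)\le a(L(\mathcal W)-\delta).
$$

*If $\mathcal W$ is direct and $v_r$ minimizes $\mathcal P(v)/v$ over $(0,u_{\max}]$, no $d$-return has smaller cost.*

**Proof.** Match each point of $[y_i,y_{i+1}]$ with the point at the same fraction of $[w_i,w_{i+1}]$. Matched points are within $d$ of each other by convexity, so the motion is a $d$-return. At the first entry the robot is at distance $\delta$ from $y_n=x_c$. At least a length $\delta$ of $\mathcal Y$ is therefore not driven, which gives the bound.

Under the additional assumptions $\mathcal P(u)\ge a\|u\|$ on $U$. Lemma 2 with $d'=d$ then shows that every $d$-return costs at least $a(L(\mathcal Y)-\delta)$. ∎

## 5 Energy sufficiency over a dynamic path

We now let the robot carry out a mission while the planner changes the path. This section applies to both robot models.

### 5.1 Motion between updates

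A *plan* is an input signal of finite duration that takes the robot from its current state into the charging region. The filter stores one plan. With $R$ denoting its cost, the barrier is

$$
h=E_{nom}-E-R.
$$

The filter has two modes.

- In *mission mode* it applies the mission input $u_{nom}$. After doing so on $[t',t]$, it places the signal $\sigma\mapsto-u_{nom}(t-\sigma)$, $0\le\sigma\le t-t'$, in front of the plan stored at $t'$.
- In *return mode* it executes the stored plan and deletes the executed part.

**Proposition 1.** *In both modes the stored signal remains a plan. Almost everywhere, $\dot h\ge-2\mathcal P(u_{nom})$ in mission mode and $\dot h\ge0$ in return mode.*

**Proof.** In both models the velocity of the state is linear in the input. The negated, time-reversed input therefore retraces the motion, including the heading. It is admissible because $U=-U$, and it has the same cost because $\mathcal P$ is even. Thus $\dot R=\mathcal P(u_{nom})$ in mission mode. In return mode the remainder of a plan is a plan, and $\dot R=-\mathcal P(u)$. Both inequalities follow from (2). ∎

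In particular, an admissible input that does not decrease $h$ is always available.

### 5.2 Planner updates

Let $0=t_0<t_1<\cdots$ be the update times, with finitely many in any bounded interval. If the planner stops after $t_k$, put $t_{k+1}=\infty$. At time $t_k$ the planner supplies any path $\mathcal W_k$ starting at $x(t_k)$.

**Algorithm 1.** Until the robot enters the charging region, do the following at each $t_k$.

1. Compute a $d$-return along $\mathcal W_k$, and let $J_k$ be its cost.
2. If $k=0$ or $J_k\le R$, replace the stored plan by this return.
3. On $[t_k,t_{k+1})$, use mission mode until the first time that $h=0$, and return mode for the rest of the interval.

A cheaper path found on the way home raises $h$ and lets the mission resume, so the path is never frozen.

**Theorem 2.** *Let $u_{nom}$ be any measurable signal with values in $U$, and suppose that $E(0)+J_0\le E_{nom}$. Under Algorithm 1:*

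*(i) The input stays in $U$ and the robot enters the charging region in finite time. We have $E<E_{nom}$ before entry and $E\le E_{nom}$ at entry.*

*(ii) In return mode, the robot either retraces its mission motion or is within $d$ of a supplied path.*

*(iii) Before entry, the mission input is applied unchanged at every $t\in[t_k,t_{k+1})$ for which*

$$
E(t_k)+J_k+2\int_{t_k}^t\mathcal P(u_{nom})\,d\sigma<E_{nom}.
$$

**Proof.** There is at most one mode switch between updates, so the motion is well defined. Initially $h\ge0$. The barrier is continuous between updates, and mission mode ends when it reaches zero. Neither return mode nor an update decreases it. Hence $h\ge0$ throughout.

Outside the charging region a plan has positive duration, so $R>0$ and $E<E_{nom}$. By (2), entry occurs no later than $(E_{nom}-E(0))/P_{\min}$. Continuity of $E$ completes (i).

Each part of the stored plan comes from a reversed mission motion or from a $d$-return, which gives (ii). Step 2 ensures $h(t_k)\ge E_{nom}-E(t_k)-J_k$. Under the condition in (iii), Proposition 1 shows that $h$ cannot reach zero by time $t$. ∎

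## 6 Extension to unicycle-type robots

A unicycle can follow a polygon by *stop-and-turn* motion. At each vertex it spins at rate $\pm\omega_r$ through the smallest angle that makes its axis parallel to the next nonzero edge. It then drives along that edge at speed $\pm v_r$, forward or backward as needed. It stops on entering the charging region.

**Lemma 3.** *From any initial heading, stop-and-turn motion along a polygon $\mathcal Z$ spins through a total angle of at most $\pi/2+\kappa K(\mathcal Z)$.*

**Proof.** The initial spin is at most $\pi/2$. A corner of angle $\psi$ needs a spin of $\min\{\psi,\pi-\psi\}$. For $\psi\le\pi/2$, concavity of the sine gives $2\sin(\psi/2)\ge2\sqrt2\,\psi/\pi=\psi/\kappa$. For $\psi\ge\pi/2$, we have $\pi-\psi\le\pi/2=\kappa\sqrt2\le2\kappa\sin(\psi/2)$. Summing over the corners proves the claim. ∎

**Theorem 3.** *Consider a unicycle as in Section 3.2 and any $d>0$. For every path $\mathcal W$ and initial heading, stop-and-turn motion along a taut path of $\mathcal W$ is a $d$-return of cost at most*

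$$
\bar R(\mathcal W)=a(L(\mathcal W)-\delta)+\frac{\pi b}2+(\kappa b-ad)_+\min\Big\{K(\mathcal W),\frac{L(\mathcal W)}d\Big\}.
$$

*If Algorithm 1 uses these returns and $E(0)+\bar R(\mathcal W_0)\le E_{nom}$, then all conclusions of Theorem 2 hold with $\bar R(\mathcal W_k)$ in place of $J_k$. Moreover,*

$$
\bar R(\mathcal W)\le\max\Big\{a,\frac{\kappa b}{d}\Big\}L(\mathcal W)-a\delta+\frac{\pi b}2,\tag{8}
$$

*and $\bar R(\mathcal W)=a(L(\mathcal W)-\delta)+\pi b/2$ whenever $d\ge d^*$.*

**Proof.** Use the matching from Theorem 1, with the reference point waiting during spins. This shows that the motion is a $d$-return and drives a distance of at most $L(\mathcal Y)-\delta$. Lemma 3 and $K(\mathcal Y)\le V$ give

$$
J\le a(L(\mathcal Y)-\delta)+\frac{\pi b}2+\kappa bV.\tag{9}
$$

By Lemma 1(b), the right side is at most

$$
a(L(\mathcal W)-\delta)+\frac{\pi b}2+(\kappa b-ad)V.
$$

By Lemma 1(c), this is at most $\bar R(\mathcal W)$. Thus $J_k\le\bar R(\mathcal W_k)$ and Theorem 2 applies. Bounding the minimum by $L(\mathcal W)/d$ gives (8). The last claim follows from $ad^*=\kappa b$. ∎

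The same argument compares the unicycle with the best holonomic motion on each individual path.

**Corollary 1.** *Suppose that $d\ge d^*$ and that $\mathcal W$ is direct. If some $(d-d^*)$-return of either robot travels a distance $D$, then the return of Theorem 3 costs at most $aD+\pi b/2$.*

**Proof.** Lemma 2 gives $aD\ge a(L(\mathcal Y)-\delta)+\kappa bV$. Now apply (9). ∎

**Remark 1.** The reserve in Theorem 4 of Fouad et al. (2023) is $a(L-\delta_m)$, with $\delta_m\le\delta-d$, plus an integral over sigmoid windows. In the limit of steep sigmoids, each waypoint whose window lies inside the path contributes at least

$$
\frac{2d}{v_r}\,\mathcal P\Big(0,\frac{v_r}{\ell}\sin\psi_i\Big),
$$

where $\ell$ is the offset of the steered point. For (3) with nonnegative coefficients, this is at least $2dm_0/v_r$ per waypoint. Bound (8) does not depend on the number of waypoints. Theorem 3 also does not need the conditions $\sqrt{m_0/m_2}\le u_{\max}$ and $d<\delta$ imposed there.

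A numerical solution of (4) may contain very short edges with arbitrary directions, and spinning at these would be expensive. Discarding them is enough.

**Proposition 2.** *Let $\hat{\mathcal Y}$ be feasible for (4), with $L(\hat{\mathcal Y})\le L(\mathcal Y)+\varepsilon$, and let $0<\mu<\delta/n$. Form $\mathcal Y'$ by starting at $w_1$ and concatenating the edge vectors of $\hat{\mathcal Y}$, with those shorter than $\mu$ replaced by zero. Then stop-and-turn motion along $\mathcal Y'$ is a $(d+n\mu)$-return of cost at most*

$$
\bar R(\mathcal W)+a(\varepsilon+n\mu)+2\kappa b\sqrt{2n\varepsilon/\mu}.
$$

**Proof.** Each vertex moves by at most $n\mu<\delta$. The motion is therefore a $(d+n\mu)$-return, and it drives at most $L(\mathcal Y)+\varepsilon-\delta+n\mu$.

Let $\Delta_i=\hat y_{i+1}-\hat y_i$ and $g_i=\|\Delta_i\|-\tau_i\cdot\Delta_i\ge0$. Inequality (5) with $d'=d$ gives $\sum g_i\le\varepsilon$. A retained edge with unit direction $e_i$ satisfies

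$$
\|e_i-\tau_i\|^2\le2-2\tau_i\cdot e_i\le 2g_i/\mu.
$$

By Cauchy–Schwarz, these distances sum to at most $\sqrt{2n\varepsilon/\mu}$. Each retained edge meets at most two corners, so $K(\mathcal Y')\le V+2\sqrt{2n\varepsilon/\mu}$. Apply Lemma 3, and recall that the right side of (9) is at most $\bar R(\mathcal W)$. ∎

With $\mu=\sqrt\varepsilon$, all the errors vanish as $\varepsilon\to0$.

## 7 Optimality results

The bounds in this section concern unicycles. They are bounds on the cost $J$, and hence on the consumed energy when $\dot E=\mathcal P(u)$.

### 7.1 The clearance threshold

Call a power model *additive* if

$$
\mathcal P(v,\omega)\ge a|v|+b|\omega|\quad\text{on }U.
$$

In such a model, nothing is saved by changing speed or by driving and turning at once.

**Remark 2.** Consider (3) under the wheel speed limit $|v|/v_r+|\omega|/\omega_r\le1$. Put $\bar v=|v|/v_r$, $\bar\omega=|\omega|/\omega_r$, $A=m_2v_r^2$ and $A'=-m_2'\omega_r^2$. If $0\le A\le\min\{m_0,A'\}$, then

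$$
\begin{aligned}
\mathcal P-a|v|-b|\omega|&=m_0(1-\bar v-\bar\omega)-A\bar v(1-\bar v)+A'\bar\omega(1-\bar\omega)\\
&\ge A\big((1-\bar v)^2-\bar\omega^2\big)\ge0,
\end{aligned}
$$

so the model is additive. This includes the case $m_2=m_2'=0$.

It also includes the polynomial that Fouad et al. (2023) fitted to their rover, under the illustrative limits $v_r=0.2$ m/s and $\omega_r=0.5$ rad/s. With the payload, its coefficients are approximately $(m_0,m_1,m_2,m_1',m_2')=(21.2,\,31.5,\,27.8,\,179.9,\,-107.7)$. Then $a\approx143$ J/m, $b\approx169$ J/rad and $d^*\approx1.3$ m.

A *staircase* is a path whose edge directions alternate between $(1,0)$ and $(0,1)$. It is direct if its last edge is longer than $\delta+d$. Let $\alpha_k\in[0,\pi/2]$ be the angle between the robot's axis and the line of edge $k$. Along any motion,

$$
|\dot\alpha_k|\le|\omega|,\qquad f_k\cdot\dot x\le|v|\cos\alpha_k,\qquad \alpha_{k-1}+\alpha_k=\frac\pi2.\tag{10}
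$$

**Lemma 4.** *Suppose that $b_1,b_2\ge0$ and that*

$$
\mathcal P(v,\omega)\ge a|v|\cos\beta+(b_1+b_2\sin\beta)|\omega|\tag{11}
$$

*for all $(v,\omega)\in U$ and $\beta\in[0,\pi/2]$. Put $\gamma_0=\kappa b_1+(\sqrt2-1)b_2$. For every $\varepsilon>0$ there is a length $\lambda$ such that the following holds for all $N\ge1$. On the staircase with $N$ edges of length $\lambda$, every $d$-return that starts perpendicular to the first edge has*

$$
J\ge a(L-\delta)+\frac{\pi b_1}{2}+b_2+(\gamma_0-ad)K-N\varepsilon,\tag{12}
$$

*where $L=N\lambda$ and $K=\sqrt2(N-1)$.*

**Proof.** Let $B(\alpha)=b_1\alpha+b_2(1-\cos\alpha)$. Choose $\eta\in(0,\pi/2)$ with $2B(\eta)\le\varepsilon$. Then choose $\lambda>2d+\delta$ so large that

$$
a(\lambda-2d-\delta)\Big(\frac1{\cos\eta}-1\Big)\ge2B(\pi/2).\tag{13}
$$

The staircase is direct. Hence there are times $0=T_1\le\dots\le T_{N+1}=T$ at which the errors $\xi_k=x(T_k)-w_k$ satisfy $\xi_1=0$, $\|\xi_k\|\le d$ for $k\le N$, and $\|\xi_{N+1}\|\le\delta$. The progress along edge $k$ is

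$$
D_k=f_k\cdot\big(x(T_{k+1})-x(T_k)\big)\ge\lambda-2d-\delta.
$$

Summation by parts gives

$$
\sum_{k=1}^N D_k=L+f_N\cdot\xi_{N+1}-\sum_{k=2}^N(f_k-f_{k-1})\cdot\xi_k\ge L-\delta-dK.\tag{14}
$$

We claim that the cost $I_k$ incurred on $[T_k,T_{k+1}]$ satisfies

$$
I_k\ge aD_k+B(\alpha_k(T_k))+B(\alpha_k(T_{k+1}))-\varepsilon.\tag{15}
$$

Suppose first that $\alpha_k\le\eta$ at some time in this interval. Taking $\beta=\alpha_k(t)$ in (11) and using (10) gives

$$
\mathcal P\ge a\,f_k\cdot\dot x+\Big|\frac{d}{dt}B(\alpha_k)\Big|.
$$

The variation of $B(\alpha_k)$ on the interval is at least the sum of its two end values minus $2B(\eta)$. Integration gives (15).

Otherwise $\alpha_k>\eta$ throughout the interval. Then (11) with $\beta=0$, followed by (10) and (13), gives

$$
I_k\ge a\int_{T_k}^{T_{k+1}}|v|\,dt\ge\frac{aD_k}{\cos\eta}\ge aD_k+2B(\pi/2).
$$

This again implies (15).

Now sum (15) over $k$. The initial heading contributes $B(\pi/2)=\pi b_1/2+b_2$, and the final heading contributes a nonnegative term. By (10), each of the $N-1$ corners contributes, for some $\alpha$,

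$$
B(\alpha)+B(\pi/2-\alpha)=\frac{\pi b_1}2+b_2(2-\cos\alpha-\sin\alpha)\ge\sqrt2\,\gamma_0.
$$

Combining these with (14) proves (12). ∎

Call a function of the path a *valid reserve* if every path and initial heading admit a $d$-return whose cost does not exceed it. The return may be any admissible motion, chosen with full knowledge of the path.

**Theorem 4.**

*(i) Let the power model be additive and let $\gamma\ge0$. Then $aL+\gamma K+C$ is a valid reserve if and only if*

$$
\gamma\ge(\kappa b-ad)_+\quad\text{and}\quad C\ge\frac{\pi b}2-a\delta.
$$

*In particular, a valid reserve of the form $aL+C$ exists if and only if $d\ge d^*$.*

*(ii) Consider (3) with positive coefficients, and suppose that the speeds $v_r=\sqrt{m_0/m_2}$ and $\omega_r=\sqrt{m_0/m_2'}$ are admissible and used to define $a$ and $b$. A valid reserve $aL+C$ exists if*

$$
ad\ge\kappa m_1'+2\kappa\sqrt{m_0m_2'},
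$$

*and only if*

$$
ad\ge\kappa m_1'+2(\sqrt2-1)\sqrt{m_0m_2'}.
$$

**Proof.** Sufficiency in both parts is Theorem 3, where in (ii) $b=m_1'+2\sqrt{m_0m_2'}$.

For necessity, suppose that (11) holds and that $\gamma<\gamma_0-ad$. Choose $\varepsilon<\sqrt2(\gamma_0-ad-\gamma)$. The right side of (12) minus $aL+\gamma K$ then tends to infinity with $N$, so no constant $C$ works.

An additive model satisfies (11) with $b_1=b$ and $b_2=0$. This gives the condition on $\gamma$ in (i). Taking $N=1$ in (12) and letting $\varepsilon\to0$ gives the condition on $C$.

In (ii), $a=m_1+2\sqrt{m_0m_2}$. The arithmetic–geometric mean inequality gives

$$
m_0\cos^2\beta+m_2v^2\ge2\sqrt{m_0m_2}\,|v|\cos\beta,\qquad
m_0\sin^2\beta+m_2'\omega^2\ge2\sqrt{m_0m_2'}\,|\omega|\sin\beta.
$$

Adding these and the linear terms shows that (11) holds with $b_1=m_1'$ and $b_2=2\sqrt{m_0m_2'}$. Now take $\gamma=0$. ∎

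### 7.2 Narrow corridors

As $d$ decreases, the reserve per metre in (8) grows like $b/d$. This order of growth is unavoidable.

**Proposition 3.** *Suppose that $\mathcal P\ge\max\{a|v|,b|\omega|\}$ on $U$, as holds in both parts of Theorem 4. If $cL+C$ is a valid reserve, then*

$$
c\ge\max\Big\{a,\frac b{14d}\Big\}.
$$

*The coefficient of $L$ in (8) is therefore within a factor $14\kappa<16$ of optimal.*

**Proof.** Long straight paths give $c\ge a$. For the other bound, take a staircase with $N$ edges of length $10d$, followed by one edge of fixed length greater than $\delta+d$. Fix a $d$-return. For $k\le N$, consider the interval of $\rho$ in which the reference point crosses edge $k$. On this interval, let $\Theta_k$ be the total rotation of the robot. Let $\alpha_k^-$, $\alpha_k^+$ and $\underline\alpha_k$ be the initial, final and least values of $\alpha_k$.

Let $(z_1,z_2)$ be the coordinates of $p(s)-x$ in the robot's frame, and let $\nu=(-\sin\theta,\cos\theta)$. The robot cannot move sideways, so

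$$
\mathrm dz_2=(\nu\cdot f_k)\,\mathrm ds-z_1\,\mathrm d\theta,\qquad |z_1|,|z_2|\le d.
$$

If $\underline\alpha_k>0$, then $\nu\cdot f_k$ has constant sign and modulus at least $\sin\underline\alpha_k\ge2\underline\alpha_k/\pi$. Integration gives

$$
10d\cdot\frac{2\underline\alpha_k}{\pi}\le2d+d\,\Theta_k,
$$

which also holds when $\underline\alpha_k=0$. Since $\Theta_k\ge\alpha_k^-+\alpha_k^+-2\underline\alpha_k$, we obtain

$$
\Big(1+\frac\pi{10}\Big)\Theta_k\ge\alpha_k^-+\alpha_k^+-\frac\pi5.
$$

By (10), $\alpha_{k-1}^++\alpha_k^-=\pi/2$. Summing over $k$ gives

$$
J\ge b\sum_{k=1}^N\Theta_k\ge\frac{\pi b(3N-5)}{10+\pi}.
$$

Letting $N\to\infty$ yields $c\ge3\pi b/\big(10(10+\pi)d\big)>b/(14d)$. ∎

### 7.3 Tracking without preview

The taut path depends on the waypoints ahead of the robot. We now ask what is possible for a controller that only follows a reference point as it moves.

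A *reactive controller* is deterministic, starts at $w_1$, and receives the waypoints one at a time. On receiving $w_{i+1}$, it performs a motion that stays within $d$ of the segment $[w_i,w_{i+1}]$ and ends within $d$ of $w_{i+1}$. Only then does it receive the next waypoint. Its cost is the total cost of these motions, and the charging region plays no role. Define

$$
c_{re}=\sup\Big\{\sqrt{q^2+r^2/d^2}\ :\ q,r\ge0,\quad q|v|+r|\omega|\le\mathcal P(v,\omega)\text{ on }U\Big\}.\tag{16}
$$

This number is positive, and it is finite because $q\le a$ and $r\le b$.

**Theorem 5.**

*(i) For every reactive controller and every $0<c<c_{re}$, there are arbitrarily long paths on which its cost is at least $c(L-d)$.*

*(ii) Suppose that $U$ and $\mathcal P$ are convex and invariant under a change of sign of either input. Then some reactive controller has cost at most $c_{re}L+ad$ on every path.*

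**Proof.** (i) We use a potential function, as is customary for online problems. Choose $(q,r)$ admissible in (16) and $\mu>0$ such that

$$
\hat r=\frac r{d+\mu},\qquad \hat c=\sqrt{q^2+\hat r^2}\ge c.
$$

Write $(q,\hat r)=\hat c(\cos\alpha,\sin\alpha)$ with $\alpha\in[0,\pi/2]$, and define

$$
Q=\{\xi\in\mathbb R^2:\|\xi\|=\hat c,\ |\xi_1|\le q\},\qquad \Phi(z)=\max_{\xi\in Q}\xi\cdot z.
$$

Every maximizer $\xi$ at $z$ satisfies

$$
|\xi_1z_2-\xi_2z_1|\le\hat r\,\|z\|.\tag{17}
$$

To see this, we may assume by symmetry that $z=\|z\|(\cos\varphi,\sin\varphi)\ne0$ with $\varphi\in[0,\pi/2]$. If $\varphi\ge\alpha$, the maximizer is parallel to $z$. If $\varphi<\alpha$, it is $(q,\hat r)$, or also $(q,-\hat r)$ when $\varphi=0$. The left side of (17) is then $\hat c\|z\|\sin(\alpha-\varphi)\le\hat r\|z\|$.

Let $z$ be the position of the latest waypoint in the robot's frame. When the controller asks for the next waypoint, choose a maximizer $\xi$ at $z$. Place the new waypoint at $z+\mu\xi/\hat c$ in that frame. This lengthens the path by $\mu$ and raises $\Phi$ by at least $\hat c\mu$.

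During the following motion, $\|z\|\le d+\mu$ and $\dot z=(-v+\omega z_2,\,-\omega z_1)$. The function $\Phi(z(t))$ is Lipschitz. If $\xi$ is a maximizer at a given time, then $\xi\cdot z(\cdot)$ touches $\Phi(z(\cdot))$ from below at that time. Hence, almost everywhere,

$$
\frac d{dt}\Phi(z)=-\xi_1v+\omega(\xi_1z_2-\xi_2z_1)\ge-q|v|-r|\omega|\ge-\mathcal P(v,\omega),
$$

where we used (17). The potential starts at zero and is at most $\hat cd$ at the end of each motion. The total cost is therefore at least $\hat c(L-d)$, which proves (i).

(ii) For $u\ne0$, let

$$
F(u)=\min\{T\,\mathcal P(u/T):T>0,\ u/T\in U\},
$$

and put $F(0)=0$. The minimum exists because $U$ is a compact neighbourhood of the origin and $\mathcal P$ is continuous and positive. The function $F$ is positively homogeneous, and it is subadditive by convexity of $U$ and $\mathcal P$. It is thus a norm that is invariant under sign changes, and $F\le\mathcal P$ on $U$.

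Put $u_\varphi=(\cos\varphi,\ d^{-1}\sin\varphi)$. Take a linear functional $\xi$ bounded above by $F$ with $\xi\cdot u_\varphi=F(u_\varphi)$. By symmetry, $(|\xi_1|,|\xi_2|)$ is admissible in (16). Cauchy–Schwarz then gives $F(u_\varphi)\le c_{re}$. Hence for each $\varphi$ there is a $\lambda>0$ with

$$
\lambda u_\varphi\in U,\qquad \mathcal P(\lambda u_\varphi)\le c_{re}\lambda.
$$

With $\varphi$ taken modulo $2\pi$, these pairs $(\varphi,\lambda)$ form a compact set bounded away from $\lambda=0$. The largest choice $\lambda(\varphi)$ is therefore upper semicontinuous, and so measurable.

The controller first reverses by a distance $d$, at cost $ad$. This places the point $x+d(\cos\theta,\sin\theta)$ at $w_1$. It then applies $\lambda(\varphi)u_\varphi$, where $\varphi$ is the signed angle from the heading to the current edge. This moves that point along the edge at speed $\lambda(\varphi)$. The motion is well defined, since on each edge $\mathrm d\varphi/\mathrm ds=-d^{-1}\sin\varphi$ and $\mathrm dt/\mathrm ds=1/\lambda(\varphi)$. The robot stays at distance $d$ from the steered point, and the cost per metre of path is at most $c_{re}$. ∎

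**Remark 3.** For an additive model, $c_{re}=\sqrt{a^2+b^2/d^2}$. For the model in Theorem 4(ii), the pair $(a,m_1')$ is admissible in (16), so $c_{re}\ge\sqrt{a^2+(m_1'/d)^2}$. In both cases $c_{re}>a$ for every $d$. The rate $a$ that Theorem 3 attains for $d\ge d^*$ is therefore out of reach of every reactive controller.

## 8 Conclusions

For a kinematic unicycle that can reverse and spin, a clearance of $\pi b/(2\sqrt2\,a)$ around the planner's path removes the need for a reserve at the corners. Only the cost $\pi b/2$ of the initial alignment is added to the single integrator reserve. With less clearance, the reserve is still bounded independently of the number of waypoints. For additive power models, the threshold, the coefficient of $K$ and the alignment cost are exact.

Two constants remain open. For the quadratic model with positive coefficients, Theorem 4(ii) locates the threshold only within a factor $\kappa/(\sqrt2-1)<2.7$. Below the threshold, Proposition 3 determines the worst-case reserve per metre only within a factor 16. The results are theoretical and assume exact kinematics, and the filter switches between inputs instead of blending them. Acceleration limits, localization error and terrain-dependent costs require further analysis.
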